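# Marginals of Polylogarithmic Order Are Sufficient, and in the Worst Case Necessary, to Certify Hyperrectangular Prediction Regions under Gaussian Copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyperrectangular prediction region for $m$ outputs can be calibrated with Boole's inequality or with a dependence-aware correction. The first option needs only each output's error distribution to be stable. The second can give smaller regions, but its guarantee refers to the joint distribution of all $m$ errors. We study the range in between, where only the marginals of every $r$ outputs are stable. For arbitrary distributions, $r$ must be of order $\sqrt m$ before these marginals approximately determine the coverage. For residuals with continuous marginals and a Gaussian copula, with any correlation matrix, we prove that they determine the probability of every hyperrectangle up to $O(\sqrt{\log^3 m/r})$. Conversely, for a constant $c>0$, large $m$ and $r\le(\log m)^c$, we construct a Gaussian distribution and a hyperrectangle whose coverage can be moved from nearly one to nearly zero without changing any $r$-dimensional marginal. We then give a weighted predictor whose finite-sample coverage gap involves only $r$-dimensional marginals of the conditional residual distributions. On i.i.d. data with continuous marginals, it asymptotically attains the smallest volume available to a non-randomised, input-independent hyperrectangle with this robustness, up to an arbitrarily small change of the significance level. It is not computationally efficient. A second, simple predictor is valid under pairwise exchangeability. For centred Gaussian residuals and a design matched to their covariance, its intervals are asymptotically within a universal factor of those of a given valid symmetric hyperrectangle.

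**Keywords:** Multi-target regression; conformal prediction; non-exchangeability; Bonferroni inequalities; approximate inclusion–exclusion.

## 1. Introduction

A hyperrectangular prediction region reports one interval per output and covers the label if all intervals do. Corrections based on Boole's inequality achieve joint coverage by dividing the significance level among the outputs (Schlembach et al., 2025). Dependence-aware corrections can do better when the intervals tend to fail together (Timans et al., 2025; Fan and Sesia, 2025; Rousseau and Messoudi, 2026).

Schlembach et al. (2026) carry both kinds of correction over to non-exchangeable data, using the weights of Barber et al. (2023). They point out that the resulting guarantees differ. For a fixed division of the significance level, their coverage-gap bound looks at one output at a time and is unaffected by changes in dependence. Their bound for the dependence-aware method `WMax-Rank` involves the joint distribution of all $m$ outputs.

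This raises the question of how much of the joint distribution a tight region has to rely on. We measure this by an order $r$. The distribution of every $r$ residuals must be stable, and everything else may change arbitrarily. Boole's inequality corresponds to $r=1$ and full stability to $r=m$. Our contributions are the following.

- For every Gaussian copula with continuous marginals, order $O(\delta^{-2}\log^3m)$ determines the coverage of all hyperrectangles up to $\delta$ (Theorem 1). For arbitrary distributions, order $\sqrt m$ is needed (Linial and Nisan, 1990).
- For some Gaussian distributions, order $(\log m)^c$ leaves the coverage almost completely undetermined (Theorem 2). At fixed accuracy, the worst-case order for Gaussian copulas is therefore $(\log m)^{\Theta(1)}$.
- For every $r$ and every distribution with continuous marginals, we identify the asymptotic volume that a guarantee of order $r$ permits, for non-randomised, input-independent hyperrectangles. We attain it with a weighted predictor that has a finite-sample coverage-gap bound (Theorem 3).
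- For centred Gaussian residuals, a predictor of order two that is matched to the covariance asymptotically loses only a constant factor in width. Order one can lose a factor of order $\sqrt{\log m}$ (Section 5).

Section 2 fixes the setting and reviews earlier work. Section 3 contains the two main theorems, and Sections 4 and 5 the two predictors. Sections 6 and 7 discuss the results and what remains open. Proofs not given in the main text are in the appendices.

## 2. Background

Throughout, $m\ge2$, and $C$ denotes an absolute constant whose value may change between occurrences.

### 2.1. Hyperrectangular Regions and Reweighting

A model $\hat{\mathbf f}$ has been fitted on a proper training set, on which all statements are conditional. Let $\mathbf R^{(i)}=\mathbf Y^{(i)}-\hat{\mathbf f}(\mathbf X^{(i)})\in\mathbb R^m$ be the signed residuals of the calibration instances $i\le n$ and of the test instance $i=n+1$.

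A *hyperrectangle* $H$ is a product of $m$ intervals. We set $\operatorname{vol}H=\infty$ if it is unbounded. A predictor computes a hyperrectangle $\hat H$ from the calibration residuals and returns $\hat{\mathbf f}(\mathbf X^{(n+1)})+\hat H$. At significance level $\epsilon$, its *coverage gap* is $(1-\epsilon)-\mathsf P(\mathbf R^{(n+1)}\in\hat H)$.

Fix weights $0\le w^{(i)}\le w^{(n+1)}$ with $w^{(n+1)}>0$, and let $\tilde w^{(i)}=w^{(i)}/\sum_{k\le n+1}w^{(k)}$. For scalar scores $\mathbf B=(B^{(1)},\dots,B^{(n+1)})$, the *weighted quantile* $q$ at significance level $\alpha$ is the $(1-\alpha)$-quantile of $\sum_{i\le n}\tilde w^{(i)}\delta_{B^{(i)}}+\tilde w^{(n+1)}\delta_{+\infty}$. Barber et al. (2023, Theorem 2) prove that, for any joint distribution of the scores,

$$\mathsf P(B^{(n+1)}>q)\le\alpha+\sum_{i=1}^n\tilde w^{(i)}\mathsf d_{\mathsf{TV}}(\mathbf B,\mathbf B^{\rightleftarrows i}),\tag{1}$$

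where $\mathbf B^{\rightleftarrows i}$ has entries $i$ and $n+1$ swapped.

### 2.2. Stability of Order $r$

For a distribution $P$ on $\mathbb R^m$, let $P_J$ be its marginal on the coordinates in $J$. We write $Q\equiv_rP$ if $Q_J=P_J$ whenever $|J|\le r$.

Let $P^{(i)}$ be the conditional distribution of $\mathbf R^{(i)}$ given the earlier residuals. The residuals are *$r$-stable* if $P^{(i)}\equiv_rP^{(1)}$ almost surely for all $i\le n+1$. Interactions among more than $r$ outputs may then change at every step and may react to the past. Independent instances with common $r$-dimensional marginals are an example. Stability of order $r$ implies that the residual sequence of any $r$ outputs is exchangeable, but not conversely.

The worst miscoverage compatible with the marginals of $P$, and the corresponding smallest volume, are

$$\mathsf U_r(H)=\sup_{Q\equiv_rP}Q(H^c),\qquad \mathsf V_r(\epsilon)=\inf\{\operatorname{vol}H:\mathsf U_r(H)<\epsilon\}.\tag{2}$$

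Thus $\mathsf V_m(\epsilon)$ is the volume of an oracle that knows $P$ and needs no robustness. At the other end, $\mathsf U_1(H)$ is Boole's bound truncated at one (Fréchet, 1935).

If $P$ has continuous marginal distribution functions $F_j$, we say that it has a *Gaussian copula* when $(\Phi^{-1}(F_j(R_j)))_{j\le m}$ is jointly Gaussian. Singular correlation matrices are allowed.

### 2.3. Inclusion–Exclusion and Limited Independence

Bounds on the probability of a union from low-order intersections are classical. Hailperin (1965) obtains the best ones by linear programming, and Hunter (1976) gives a pairwise bound along a tree. Linial and Nisan (1990) show that, for $m$ arbitrary events, intersections of order $\Theta(\sqrt m)$ are necessary and sufficient for constant accuracy. For half-spaces, Naiman and Wynn (1997) give exact formulas whose order is governed by the ambient dimension, which here can equal $m$.

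Bazzi (2009) proves that polylogarithmic independence of uniform bits approximately determines the probability of a formula in disjunctive normal form. Our proof of Theorem 1 adapts the squared approximations of that work and the decomposition by the first violated constraint used by Razborov (2009). These arguments need exponentially accurate low-degree approximations, which indicators of Gaussian half-spaces do not have.

The limited-independence bounds for intersections of $m$ half-spaces that we know of need an order polynomial in $m$ (Diakonikolas et al., 2010; Gopalan et al., 2010). Polylogarithmic dependence is known for mean-square approximation (Klivans et al., 2008) and for specially built pseudorandom generators (Harsha et al., 2012). Neither result covers every $Q\equiv_rP$.

## 3. The Order Needed under Gaussian Copulas

### 3.1. Polylogarithmic Order Is Sufficient

**Theorem 1** *Let $P$ have continuous marginals and a Gaussian copula, let $1\le r\le m$, and let $Q$ be any distribution with $Q\equiv_rP$. Then every hyperrectangle $H$ satisfies*

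$$|Q(H)-P(H)|\le C\sqrt{\frac{\log^3m}{r}}.\tag{3}$$

The proof multiplies each failure event by a polynomial that is extremely small on that event. After this multiplication, a union bound costs almost nothing.

**Proof** *Step 1: reduction.* Apply $\Phi^{-1}\circ F_j$ to coordinate $j$. This preserves $\equiv_r$ and maps hyperrectangles to hyperrectangles, up to sets that are null under both distributions. We may therefore assume that $P$ is centred Gaussian with unit variances, and that

$$H=\{\mathbf x:\ell_k(\mathbf x)\le t_k,\ k=1,\dots,M\},\qquad M\le2m,$$

where each $\ell_k$ is a coordinate or its negative. Let $E_k=\{\ell_k>t_k\}$, $L=2\log(2m)$ and $u=\sqrt{2L}$. Then $\Phi(-u)\le e^{-L}$ and $Me^{-L}\le1/(2m)$.

If some $t_k<-u$, both probabilities in (3) are at most $e^{-L}$. Removing all constraints with $t_k>u$ changes each probability by at most $1/(2m)$. Since $1/m\le r^{-1/2}$, we may assume $M\ge1$ and $|t_k|\le u$ for all $k$.

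*Step 2: polynomials.* Let $d=\lfloor(r-1)/2\rfloor$, and write $\|\cdot\|_P$ for the norm of $L^2(P)$. If $p$ is a polynomial of degree at most $d$ and $E$ is an event determined by one coordinate, then $p^2\mathbf 1_E$ is a finite sum of integrable functions of at most $2d+1\le r$ coordinates. Hence

$$\|p\mathbf 1_E\|_Q=\|p\mathbf 1_E\|_P,\tag{4}$$

including for $E=\mathbb R^m$.

Put $\rho=e^{-L/(d+1)}$ and $\sigma=\sqrt{1-\rho^2}$, so that $\sigma\le2\sqrt{L/r}$. Consider the Ornstein–Uhlenbeck operator

$$Tf(\mathbf x)=\mathsf Ef(\rho\mathbf x+\sigma\mathbf G),\qquad\mathbf G\sim P.$$

It is a contraction on $L^2(P)$ and multiplies the Hermite component of degree $k$ by $\rho^k$ (O'Donnell, 2014, Chapter 11). For $0\le f\le1$, truncating the Hermite expansion of $Tf$ therefore gives a polynomial $\tilde f$ of degree at most $d$ with

$$\|Tf-\tilde f\|_P\le\rho^{d+1}=e^{-L}.\tag{5}$$

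If $P$ is singular, we expand in standard Gaussian coordinates on its support. These are linear functions of $\mathbf x$, so $\tilde f$ is again a polynomial on $\mathbb R^m$.

Finally, define $H^\pm=\{\ell_k\le\rho t_k\pm\sigma u\text{ for all }k\}$.

*Step 3: lower bound on the coverage.* Let $f=\mathbf 1_{H^-}$. If $\mathbf x\in E_k$, then $\rho\mathbf x+\sigma\mathbf G\in H^-$ requires $\ell_k(\mathbf G)<-u$. Thus $Tf\le e^{-L}$ on $E_k$, and (5) gives $\|\tilde f\mathbf 1_{E_k}\|_P\le2e^{-L}$. At every point of $\mathbb R^m$,

$$\mathbf 1_{H^c}\le|1-\tilde f|+\sum_k|\tilde f|\mathbf 1_{E_k}.$$

Take norms under $Q$, use the triangle inequality, and transfer each term to $P$ by (4). Since $\|1-Tf\|_P\le\|1-f\|_P$, this yields

$$\sqrt{1-Q(H)}\le\sqrt{1-P(H^-)}+3Me^{-L}.\tag{6}$$

*Step 4: upper bound on the coverage.* Let $f_k$ indicate that constraint $k$ is the first violated constraint of $H^+$. Then $1-\sum_kf_k=\mathbf 1_{H^+}$. As in Step 3, $Tf_k\le e^{-L}$ outside $E_k$, so $\|\tilde f_k\mathbf 1_{E_k^c}\|_P\le2e^{-L}$. At every point,

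$$\mathbf 1_H\le\Big|1-\sum_k\tilde f_k\Big|+\sum_k|\tilde f_k|\mathbf 1_{E_k^c}.$$

Equations (4) and (5) give

$$\sqrt{Q(H)}\le\|T\mathbf 1_{H^+}\|_P+3Me^{-L}\le\sqrt{P(H^+)}+3Me^{-L}.\tag{7}$$

*Step 5: comparison of the hyperrectangles.* If $x,y\in[0,1]$, $z\ge0$ and $\sqrt x\le\sqrt y+z$, then $x\le y+2z$. Hence (6) and (7) imply

$$P(H^-)-3/m\le Q(H)\le P(H^+)+3/m.$$

The thresholds of $H^\pm$ differ from those of $H$ by at most

$$(1-\rho)u+\sigma u\le2\sigma u\le CL/\sqrt r.$$

Nazarov's inequality states that, for $M$ jointly Gaussian variables with unit variances, raising all thresholds by $a$ increases the probability that no threshold is exceeded by at most $a(\sqrt{2\log M}+2)$ (Nazarov, 2003; Chernozhukov et al., 2017). Thus $|P(H^\pm)-P(H)|\le CL^{3/2}/\sqrt r$, which proves (3). ∎

Theorem 1 applies directly to existing methods. Suppose the calibration residuals are i.i.d. from such a $P$ and $P^{(n+1)}\equiv_rP$. Then every predictor in the sense of Section 2.1 that is valid under exchangeability has a coverage gap of at most the right-hand side of (3). This includes `WMax-Rank` with absolute residuals, and it holds whatever the total variation distance between $P^{(n+1)}$ and $P$.

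### 3.2. Polylogarithmic Order Is Necessary

**Theorem 2** *There is an absolute constant $c>0$ with the following property. For every $\delta\in(0,1/2)$ and all sufficiently large $m$, there are a centred Gaussian distribution $P$ on $\mathbb R^m$ with positive variances, a hyperrectangle $H=\prod_j[-t_j,t_j]$ and a distribution $Q$ such that*

$$Q\equiv_rP\ \text{ for all }r\le(\log m)^c,\qquad P(H)\ge1-\delta,\qquad Q(H)\le\delta.$$

The proof is in Appendix A. It constructs a bounded perturbation of a Gaussian distribution that shifts the expected maximum but is invisible in fewer than $s$ coordinates. Multiplying two such perturbations doubles $s$ but weakens their effect. We restore the effect by first summing independent copies and then passing to the extreme values of the sums. One round doubles $s$ and multiplies the logarithm of the dimension by roughly a constant.

## 4. Weighted Inclusion–Exclusion

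We now show that $\mathsf V_r$ describes what can be achieved from data. The predictor, *Weighted Inclusion–Exclusion* (`WIE`), makes no Gaussian assumption.

### 4.1. Implementation of Weighted Inclusion–Exclusion

Fix in advance an order $r$, a finite grid $\mathcal G\subset\mathbb R$, a bound $\Lambda>0$, and non-negative weights $\bar w^{(1)},\dots,\bar w^{(n)}$ that sum to one. Let $\mathcal O$ consist of the orthants $\{\mathbf x:x_j\le g_j\text{ for }j\in J\}$ with $1\le|J|\le r$ and $g_j\in\mathcal G$. There are at most $(m|\mathcal G|)^r$ of them.

A *grid hyperrectangle* is a product of intervals $(a_j,b_j]$ with endpoints in $\mathcal G$. A *certificate* for such an $H$ is a function

$$p=c_0+\sum_{O\in\mathcal O}c_O\mathbf 1_O\quad\text{with}\quad p\ge\mathbf 1_{H^c}\quad\text{and}\quad\sum_{O\in\mathcal O}|c_O|\le\Lambda.$$

It is a Bonferroni-type inequality of order $r$ that may use thresholds other than those of $H$.

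**Algorithm 1:** `WIE`

1. Set $\hat P=\sum_i\bar w^{(i)}\delta_{\mathbf R^{(i)}}$ and $\eta=\big(\tfrac12\log(2|\mathcal O|)\sum_i(\bar w^{(i)})^2\big)^{1/2}$.
2. Accept each grid hyperrectangle that has a certificate $p$ with $\int p\,d\hat P\le\epsilon-\Lambda\eta$.
3. Return an accepted hyperrectangle of least volume, breaking ties in a fixed order. Return $\mathbb R^m$ if none is accepted.

### 4.2. Coverage Gap and Volume of Weighted Inclusion–Exclusion

**Theorem 3** *Let $\hat H$ be the output of Algorithm 1.*

*(i) For any joint distribution of the residuals, the coverage gap is at most*

$$\Lambda\sum_{i=1}^n\bar w^{(i)}\,\mathsf E\max_{|J|\le r}\mathsf d_{\mathsf{TV}}\big(P^{(i)}_J,P^{(n+1)}_J\big).\tag{8}$$

*In particular, the coverage is at least $1-\epsilon$ for $r$-stable residuals.*

*(ii) Fix $m$ and $r$, and let the calibration residuals be i.i.d. from a distribution $P$ with continuous marginals. As $n\to\infty$, let the grids be nested with dense union, and let $\Lambda\to\infty$ and $\Lambda\eta\to0$. Then $\mathsf P(\operatorname{vol}\hat H\le v)\to1$ for every $v>\mathsf V_r(\epsilon)$.*

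*(iii) Let $\hat H'$ be any hyperrectangle that is a measurable function of the calibration residuals and has coverage at least $1-\epsilon$ for all $r$-stable residuals. If the calibration residuals are i.i.d. from $P$, then for every $n$ and every $\epsilon'\in(\epsilon,1)$,*

$$\mathsf P\big(\operatorname{vol}\hat H'<\mathsf V_r(\epsilon')\big)\le\epsilon/\epsilon'.$$

The conditions in (ii) hold, for example, for equal weights, $\Lambda=n^{1/4}$, and nested grids with dense union and at most $n$ points. By (iii), no competitor reaches a volume below $\mathsf V_r(\epsilon')$ with probability tending to one. Theorems 1 and 2 compare this benchmark with the oracle.

**Corollary 4** *Consider distributions with continuous marginals and a Gaussian copula.*

*(i) If $0<\delta<\epsilon$ and $C\delta^{-2}\log^3m\le r\le m$, then every such distribution satisfies*

$$\mathsf V_m(\epsilon)\le\mathsf V_r(\epsilon)\le\mathsf V_m(\epsilon-\delta).$$

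*(ii) If $0<\epsilon'\le\epsilon\le1/4$, $m$ is sufficiently large in terms of $\epsilon'$, and $r\le(\log m)^c$, then $\mathsf V_r(\epsilon)/\mathsf V_m(\epsilon')$ is unbounded over these distributions.*

Both results are proved in Appendix B.

## 5. Weighted Chaining

Order one can be costly even when the marginals are Gaussian. Let all $m$ residuals equal the same standard normal variable, and fix $\epsilon\le1/2$. The oracle's intervals have constant width. Under Boole's inequality, all but $\sqrt m$ intervals have a significance level of at most $\epsilon/\sqrt m$, and therefore a width of order at least $\sqrt{\log m}$. *Weighted Chaining* (`WChain`) removes this loss at order two by calibrating the links of Talagrand's generic chaining.

### 5.1. Implementation of Weighted Chaining

Before calibration, choose scales $s_j>0$, a connected graph on $\{0,\dots,m\}$, and edge levels $\epsilon_e>0$ with $\sum_e\epsilon_e\le\epsilon$. Parallel edges are allowed. Put $Z_0=0$ and $Z_j=R_j/s_j$.

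An edge $e=\{j,k\}$ has the score $B_e=|Z_j-Z_k|$. Let $q_e$ be the weighted quantile of its calibration scores at significance level $\epsilon_e$. Let $D_j$ be the shortest-path distance from $0$ to $j$ when edge $e$ has length $q_e$. `WChain` returns

$$\hat H=\prod_{j=1}^m[-s_jD_j,\ s_jD_j].$$

The star centred at $0$, with equal levels, gives the weighted Bonferroni predictor.

### 5.2. Coverage Gap and Width of Weighted Chaining

**Theorem 5** *(i) For any joint distribution of the residuals, the coverage gap of `WChain` is at most*

$$\sum_e\sum_{i=1}^n\tilde w^{(i)}\mathsf d_{\mathsf{TV}}(\mathbf B_e,\mathbf B_e^{\rightleftarrows i}).$$

*This vanishes if the residual sequence of every pair of outputs is exchangeable.*

*(ii) Let $P$ be centred Gaussian, let $\epsilon\le1/2$, and suppose $P(\prod_j[-s_j,s_j])\ge1-\epsilon$. There are a graph and edge levels, depending only on the covariance of $P$, the scales and $\epsilon$, with the following property. If the residuals are i.i.d. from $P$ and $\tilde w^{(n+1)}\to0$, then $\mathsf P(\max_jD_j\le C)\to1$.*

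The proof is in Appendix C.

## 6. Discussion

The table summarises what each order provides.

| Order $r$ | Distributions | Result |
|---|---|---|
| $1$ | Centred Gaussian | Widths can grow by a factor of order $\sqrt{\log m}$. |
| $2$ | Centred Gaussian | Widths of symmetric regions grow by at most a constant factor. |
| $\le(\log m)^c$ | Gaussian copula | Coverage can be almost undetermined, and the loss in volume is unbounded. |
| $\ge C\delta^{-2}\log^3m$ | Gaussian copula | The oracle volume is attained at a cost of $\delta$ in the significance level. |

The second and third rows are compatible. A constant inflation of a Gaussian hyperrectangle can change its probability from nearly zero to nearly one. After a monotone transformation of the marginals, the same inflation can cost an arbitrary amount of volume.

The results have four main limitations.

- The exponents in Theorems 1 and 2 do not match, and we have not evaluated $c$. The theorems are informative only for large $m$.
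- `WIE` establishes attainability and is not a practical algorithm. Its linear programs have exponentially many constraints, and we give no rate in Theorem 3(ii). The required $\Lambda$ may be large, in which case (8) tolerates little drift.
- Validity of `WIE` is proved under $r$-stability, which is stronger than exchangeability of every $r$ outputs.
- The width guarantee of `WChain` assumes a design matched to the covariance. Its coverage guarantee holds for any design.

## 7. Conclusion

For Gaussian copulas, a hyperrectangular region can exploit almost all of the dependence between the outputs while its guarantee relies only on marginals of polylogarithmic order. In the worst case over these copulas, the order cannot be reduced below a fixed power of $\log m$.

It remains to find the exact exponent and to extend Theorem 1 to other copulas, such as the Student-$t$ family. We also do not know whether, for Gaussian residuals, an order independent of $m$ can bring the constant factor in width down to $1+\delta$.

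## Appendix A. Proof of Theorem 2

The construction uses two standard devices. One is the leave-one-out sum of Stein (1972). The other is the multiplication of dual witnesses, familiar from lower bounds on approximate degree (Bun and Thaler, 2022).

### A.1. Gadgets

Fix smooth functions $a,b:\mathbb R\to[0,1]$. The function $a$ is supported in $[1,2]$ and is not identically zero.The function $b$ is supported in $[0,2]$ and satisfies $b(1)=1$. Define the absolute constants

$$A=3+2\|a'\|_\infty,\qquad\kappa_0=\frac1{2e}\int a(v)^2e^{-2v}\,dv,\qquad\kappa=\min\Big\{\frac16,\frac{\kappa_0}{2A^2}\Big\}.$$

An *$s$-gadget of size $\nu$* consists of a Gaussian vector $\mathbf G\in\mathbb R^\nu$, with arbitrary mean and positive variances, and a random variable $\psi$ on the same probability space. With $F=\max_jG_j$, we require the following.

(G1) $\mathsf EF=0$, $\mathsf EF^2=1$ and $\mathsf EF^4\le6$.

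(G2) $|\psi|\le\mathbf 1\{|F|\le3\}$ and $\mathsf E[\psi F]=\kappa$.

(G3) $\mathsf E[\psi\mid\mathbf G_J]=0$ whenever $|J|<s$. In particular, $\mathsf E\psi=0$.

A standard normal variable $G$ gives a $1$-gadget of size one. Indeed, $\mathsf E[G^2\mathbf 1\{|G|\le1\}]>1/6$, so we can take $\psi$ to be a multiple of $G\mathbf 1\{|G|\le1\}$.

The *sum vector* of $\mathbf G^1,\dots,\mathbf G^K\in\mathbb R^\nu$ has the $\nu^K$ coordinates $G^1_{j_1}+\dots+G^K_{j_K}$. Its maximum is the sum of the $K$ maxima. Any $r$ of its coordinates depend on at most $r$ coordinates of each summand.

### A.2. Doubling the Order

**Lemma A1** *There are integers $K,N\ge2$ such that, for all $s$ and $\nu$, every $s$-gadget of size $\nu$ yields a $2s$-gadget of size $N\nu^K$.*

**Proof** The construction has two parameters. We will first choose $t$ large and then $K$ large, both independently of the gadget. Let $N=\lceil1/\Phi(-t)\rceil$.

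*Step 1: sums.* Take $K$ independent copies $(\mathbf G^k,\psi_k,F_k)$ of the gadget. Multiply their sum vector by $t/\sqrt K$ and subtract $t^2$ from every coordinate. The resulting Gaussian vector $\mathbf S$ has maximum

$$V=t\Big(\frac1{\sqrt K}\sum_kF_k-t\Big).$$

Also define

$$W=\frac1{\kappa t\sqrt K}\sum_k\psi_k,\qquad Z=\frac1{\kappa K}\sum_k\psi_kF_k.$$

Let $V_k,W_k,Z_k$ be the same expressions with the $k$th summand omitted. With $g(v,w,z)=a(v)b(w)b(z)$, put

$$\Psi=\frac1{\kappa t\sqrt K}\sum_{k=1}^K\psi_k\,g(V_k,W_k,Z_k).$$

Suppose $|J|<s$. To treat the $k$th term, condition on all other copies and on the fewer than $s$ coordinates of $\mathbf G^k$ that enter $\mathbf S_J$. By (G3), the term has conditional mean zero. Hence

$$\mathsf E[\Psi\mid\mathbf S_J]=0\qquad\text{for }|J|<s.\tag{A1}$$

Only terms with $|F_k|\le3$ contribute to $\Psi$. For these, $|V-V_k|\le3t/\sqrt K$, so $\Psi$ vanishes outside $\{0<V<3\}$ once $K>9t^2$. Expanding the same terms around $(V,W,Z)$ gives

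$$\Psi=Wg-Z\,\partial_vg-\frac{K^{-1}\sum_k\psi_k^2}{(\kappa t)^2}\,\partial_wg+O_t(K^{-1/2}).\tag{A2}$$

Here $g$ and its derivatives are evaluated at $(V,W,Z)$, and the remainder is bounded uniformly over outcomes and gadgets. The first two terms are bounded by $2$ and $2\|a'\|_\infty$. For $t$ and then $K$ large, it follows that

$$|\Psi|\le A\,\mathbf 1\{0<V<3\}.\tag{A3}$$

*Step 2: maxima.* Take $N$ independent copies $(\mathbf S^i,\Psi^i,V^i)$ and concatenate the vectors. The result $\mathbf S^*$ is Gaussian, has $N\nu^K$ coordinates, and has maximum $V^*=\max_iV^i$. Define

$$\Psi^*=-\sum_{i<i'}\Psi^i\Psi^{i'}\prod_{l\ne i,i'}\mathbf 1\{V^l\le0\}.$$

By (A3), a term is non-zero only if $i$ and $i'$ are exactly the indices with a positive maximum. At most one term is therefore non-zero, and

$$|\Psi^*|\le A^2\,\mathbf 1\{0<V^*<3\}.\tag{A4}$$

Let $|J|<2s$. For each pair $i,i'$, one of the two copies contains fewer than $s$ of the coordinates in $J$. Conditioning on those coordinates and on all other copies, and applying (A1), shows that

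$$\mathsf E[\Psi^*\mid\mathbf S^*_J]=0\qquad\text{for }|J|<2s.\tag{A5}$$

*Step 3: the limit in $K$.* Fix $t$, and consider any sequence of gadgets along which $K\to\infty$. After passing to a subsequence, $\mathsf E\psi^2\to\tau\in[\kappa^2,1]$. By (G1), (G2) and Lyapunov's central limit theorem,

$$\frac1{\sqrt K}\sum_k(F_k,\psi_k)\ \Longrightarrow\ \big(\xi,\ \kappa\xi+\sqrt{\tau-\kappa^2}\,\xi'\big),$$

where $\xi$ and $\xi'$ are independent standard normal variables. Chebyshev's inequality gives $Z\to1$ in probability. In the limit,

$$V=t(\xi-t),\qquad W=1+\frac V{t^2}+\frac{\sqrt{\tau-\kappa^2}}{\kappa t}\,\xi'.\tag{A6}$$

Let $\phi=a-a'$. The function $wg-z\partial_vg$ is bounded and Lipschitz, vanishes unless $v\in[1,2]$, and equals $\phi(v)$ at $w=z=1$. Equations (A2), (A3) and (A6) thus give

$$\limsup_{K\to\infty}\mathsf E|\Psi-\phi(V)|\le C\,\Phi(-t)/t.$$

Let $\Psi^\circ$ be $\Psi^*$ with every $\Psi^i$ replaced by $\phi(V^i)$. Since $N\Phi(-t)\le2$,

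$$\limsup_{K\to\infty}\big|\mathsf E[(\Psi^*-\Psi^\circ)V^*]\big|\le\limsup_{K\to\infty}3AN^2\,\mathsf P(V>0)\,\mathsf E|\Psi-\phi(V)|\le C/t.\tag{A7}$$

Moreover,

$$\mathsf E[\Psi^\circ V^*]=-\binom N2\mathsf P(V\le0)^{N-2}\,\mathsf E\big[\phi(V^1)\phi(V^2)\max(V^1,V^2)\big].\tag{A8}$$

This converges to its value for $V^i=t(\xi_i-t)$ with independent standard normal $\xi_i$.

The fourth moment of $K^{-1/2}\sum_kF_k$ is $3+(\mathsf EF^4-3)/K$, which tends to $\mathsf E\xi^4$. The fourth powers of these sums are therefore uniformly integrable. So are those of $V^*$, because $|V^*|^4\le\sum_i|V^i|^4$ and $N$ is fixed. Hence the first four moments of $V^*$ converge to those of $t(\max_{i\le N}\xi_i-t)$.

*Step 4: the limit in $t$.* As $t\to\infty$, the variable $t(\max_{i\le N}\xi_i-t)$ converges to the standard Gumbel distribution, together with all its moments (Pickands, 1968). That distribution has mean $0.577\ldots$, standard deviation $\pi/\sqrt6=1.282\ldots$ and standardised fourth moment $27/5$.

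Also, $\Phi(t)^{N-2}\to e^{-1}$, and $N$ times the density of $t(\xi-t)$ converges to $e^{-v}$ uniformly on $[1,2]$. Put $h(v)=a(v)e^{-v}$, so that $\phi(v)e^{-v}=-h'(v)$. The limiting value of (A8) therefore tends to

$$-\frac1{2e}\iint\max(v,v')\,h'(v)h'(v')\,dv\,dv'=\frac1{2e}\int h(v)^2\,dv=\kappa_0,$$

where we integrated by parts once in each variable.

*Step 5: choice of parameters.* The limits and the bound (A7) do not depend on the sequence of gadgets. We can therefore fix $t$, and then $K$, such that (A3) holds and every gadget satisfies

$$\mathsf EV^*\in[0,1],\qquad\operatorname{sd}(V^*)\in[1,3/2],\qquad\mathsf E(F^*)^4\le6,\qquad\mathsf E[\Psi^*V^*]\ge3\kappa_0/4,$$

where $F^*=(V^*-\mathsf EV^*)/\operatorname{sd}(V^*)$. Indeed, once $t$ is large, a sequence of counterexamples with $K\to\infty$ would contradict Steps 3 and 4.

Apply the same affine standardisation to all coordinates of $\mathbf S^*$. Its maximum becomes $F^*$, which satisfies (G1). By (A4), $|\Psi^*|/A^2\le\mathbf 1\{|F^*|\le3\}$. Since $\mathsf E\Psi^*=0$,

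$$\mathsf E[\Psi^*F^*]/A^2\ge\kappa_0/(2A^2)\ge\kappa.$$

Multiplying $\Psi^*/A^2$ by a factor of at most one gives (G2). Equation (A5) gives (G3) for $2s$. ∎

### A.3. Completion of the Proof

Applying Lemma A1 $l$ times gives a $2^l$-gadget of size $\nu$ with $\log\nu\le K^l\log N$. Let $P_0$ be the distribution of its Gaussian vector, and let $Q_0$ be the distribution of that vector after reweighting by the density $1+\psi$. By (G3), the two distributions agree on every set of fewer than $2^l$ coordinates. Under $Q_0$, the maximum has mean $\kappa$ and second moment at most $2$.

Take $k=\lceil8/(\delta\kappa^2)\rceil$. Let $P$ and $Q$ be the distributions of the sum vector of $k$ independent draws from $P_0$ and from $Q_0$, respectively. They also agree on every set of fewer than $2^l$ coordinates. For $H_0=\{\max_jx_j\le k\kappa/2\}$, Chebyshev's inequality gives

$$P(H_0^c)\le\frac4{k\kappa^2}\le\frac\delta2,\qquad Q(H_0)\le\frac8{k\kappa^2}\le\delta.$$

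Translate $P$, $Q$ and $H_0$ so that $P$ is centred, and put $H=H_0\cap(-H_0)$. By the symmetry of $P$, we have $P(H)\ge1-\delta$, while $Q(H)\le\delta$.

Given $m$, choose the largest $l$ with $kK^l\log N\le\log m$, and repeat coordinates until the dimension is $m$. Then

$$2^l\ge\frac12\Big(\frac{\log m}{k\log N}\Big)^{1/\log_2K}.$$

For $c=1/(2\log_2K)$ and sufficiently large $m$, this exceeds $(\log m)^c$. ∎

## Appendix B. Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3** (i) Certificates are non-negative. If $\epsilon<\Lambda\eta$, nothing is accepted and the coverage is one. Assume therefore that $\epsilon\ge\Lambda\eta$.

For $O\in\mathcal O$, the terms $\bar w^{(i)}(\mathbf 1_O(\mathbf R^{(i)})-P^{(i)}(O))$ are martingale differences. Given the past, each lies in an interval of length $\bar w^{(i)}$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give

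$$\mathsf E\max_{O\in\mathcal O}\Big|\hat P(O)-\sum_i\bar w^{(i)}P^{(i)}(O)\Big|\le\eta.\tag{B1}$$

Let $\Delta=\max_{O\in\mathcal O}|\hat P(O)-P^{(n+1)}(O)|$. If $\hat H$ is accepted with certificate $p$, then

$$P^{(n+1)}(\hat H^c)\le\int p\,dP^{(n+1)}\le\int p\,d\hat P+\Lambda\Delta\le\epsilon-\Lambda\eta+\Lambda\Delta.$$

The resulting bound also holds if $\hat H=\mathbb R^m$. Every orthant involves at most $r$ coordinates, so (B1) and the triangle inequality show that $\Lambda(\mathsf E\Delta-\eta)$ is at most (8). Taking expectations proves (i).

(ii) Choose $H$ with $\operatorname{vol}H<v$ and $\mathsf U_r(H)<\epsilon$. After a small enlargement, it is a grid hyperrectangle for all sufficiently late grids. For the $k$th grid, let $Q_k$ maximise $Q(H^c)$ subject to $Q(O)=P(O)$ for all its orthants. This is a feasible finite linear program in the probabilities of the grid cells.

The grids are nested with dense union, so the marginals of $Q_k$ of order at most $r$ converge weakly to those of $P$. Thus $(Q_k)$ is tight, and every limit point $Q$ satisfies $Q\equiv_rP$. Continuity of the marginals gives $Q(\partial H)=0$. Therefore $\limsup_kQ_k(H^c)\le\mathsf U_r(H)<\epsilon$.

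Fix $k$ with $Q_k(H^c)<\epsilon$. Linear programming duality provides a function $p=c_0+\sum_Oc_O\mathbf 1_O\ge\mathbf 1_{H^c}$ with $\int p\,dP<\epsilon$. Since $\Lambda\to\infty$, this fixed function is a certificate for all large $n$.

The assumptions imply $\sum_i(\bar w^{(i)})^2\to0$, so $\int p\,d\hat P\to\int p\,dP$ in probability. As $\Lambda\eta\to0$, the hyperrectangle $H$ is accepted with probability tending to one. In that case $\operatorname{vol}\hat H\le\operatorname{vol}H<v$.

(iii) Let $\zeta>0$. Enumerate the closed hyperrectangles $H_1,H_2,\dots$ with rational endpoints and volume below $\mathsf V_r(\epsilon')$. By (2), there are $Q_k\equiv_rP$ with $Q_k(H_k^c)\ge\epsilon'-\zeta$.

If $\operatorname{vol}\hat H'<\mathsf V_r(\epsilon')$, there is a first $k$ with $\hat H'\subseteq H_k$. In this case, draw the test residual from $Q_k$. Otherwise, draw it from $P$. The resulting sequence is $r$-stable, so

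$$(\epsilon'-\zeta)\,\mathsf P\big(\operatorname{vol}\hat H'<\mathsf V_r(\epsilon')\big)\le\epsilon.$$

Letting $\zeta\to0$ completes the proof. ∎

**Proof of Corollary 4** Part (i) follows because Theorem 1 gives $P(H^c)\le\mathsf U_r(H)\le P(H^c)+\delta$.

For (ii), take $P$, $Q$ and $t_1,\dots,t_m$ from Theorem 2 with $\delta=\epsilon'/2$. Choose $0<\zeta<\min_jt_j$ so small that $P(x_j>\zeta)>1/4$ for all $j$, and

$$Q(|x_j|\le t_j+\zeta\text{ for all }j)\le1/2.$$

Given $D>1$, transform coordinate $j$ by an odd increasing bijection of $\mathbb R$ that maps $\zeta$, $t_j$ and $t_j+\zeta$ to $1/2$, $1$ and $D$. The transformed $P$ has continuous marginals and a Gaussian copula, and it satisfies $\mathsf V_m(\epsilon')\le2^m$.

Suppose $\mathsf U_r(H')<\epsilon\le1/4$ for the transformed distribution. Every side of $H'$ must then meet both $(-\infty,-1/2)$ and $(1/2,\infty)$, and hence contains $[-1/2,1/2]$. If $\operatorname{vol}H'<D$, every side is shorter than $D$, so $H'\subseteq[-D,D]^m$. The transformed $Q$ then shows that $\mathsf U_r(H')\ge1/2$, a contradiction. Thus $\mathsf V_r(\epsilon)\ge D$, and $D$ is arbitrary. ∎

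## Appendix C. Proof of Theorem 5

(i) If $B_e^{(n+1)}\le q_e$ for every edge, the triangle inequality along a shortest path gives $|Z_j^{(n+1)}|\le D_j$ for all $j$. Applying (1) to each edge and summing proves the bound. Each edge score involves at most two outputs, which gives the last claim of (i).

(ii) Let $\mathcal T=\{0,\dots,m\}$, $d(j,k)=\|Z_j-Z_k\|_P$ and $\sigma=\max_jd(0,j)$. Since $P(|Z_j|>1)\le\epsilon\le1/2$, we have $\sigma\sqrt{\log(1/\epsilon)}\le C$. A median of $\max_j|Z_j|$ is at most one, so Gaussian concentration gives $\mathsf E\max_j|Z_j|\le1+C\sigma\le C$.

The majorising measure theorem (Talagrand, 2014, Chapter 2) provides sets $\mathcal T_k\subseteq\mathcal T$ with $|\mathcal T_k|\le2^{2^k}$ and

$$\max_j\sum_{k\ge0}2^{k/2}d(j,\mathcal T_k)\le C\,\mathsf E\max_jZ_j\le C.\tag{C1}$$

Let $k_0\ge0$ be minimal with $2^{k_0}\ge\log_2(1/\epsilon)$, and choose $k_1\ge k_0$ with $2^{2^{k_1}}\ge m+1$. We may take $\mathcal T_{k_1}=\mathcal T$. For $k_0\le k\le k_1$, let $\pi_k(j)$ be a point of $\mathcal T_k$ nearest to $j$, with $\pi_{k_1}(j)=j$. Set $\pi_{k_0-1}(j)=0$.

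At stage $k$, add one edge for each distinct pair $\{\pi_{k-1}(j),\pi_k(j)\}$ with different endpoints, and give it the level $2^{-2^{k+2}}$. Stage $k$ has at most $2^{2^{k+1}}$ edges. The levels therefore sum to at most

$$\sum_{k\ge k_0}2^{-2^{k+1}}\le2\epsilon^2\le\epsilon.$$

By the Gaussian tail bound, the population quantile of a stage-$k$ edge $\{j,j'\}$ is at most $C2^{k/2}d(j,j')$. With these quantiles as lengths, the path $0,\pi_{k_0}(j),\dots,\pi_{k_1}(j)$ has length at most

$$C2^{k_0/2}\sigma+C\sum_{k=k_0+1}^{k_1}2^{k/2}\big(d(j,\mathcal T_{k-1})+d(j,\mathcal T_k)\big)\le C,$$

by (C1) and $2^{k_0}\le2\log_2(1/\epsilon)$.

Finally, the largest weight tends to zero, so the weighted empirical distribution functions converge pointwise in probability. Each edge score is half-normal or almost surely zero, so its weighted quantile converges in probability to its population quantile. The graph is finite, and the claim follows after increasing $C$. ∎
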